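# The Stabilizable Level of Mismatched Time-Varying Uncertainty Is NP-Hard to Approximate, Even within Exponential Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the largest level $\delta_*$ of real, unstructured, time-varying uncertainty under which causal state feedback can stabilize $x(k+1)=(A+\Delta(k))x(k)+Bu(k)$. For matched uncertainty, a nominal optimal control problem gives the corresponding level exactly. In the mismatched case, the same problem certifies at least $\delta_*^2/2$. We show that some loss in the exponent is unavoidable. Fix $1\le\gamma<5/4$ and $c\ge1$. Unless P = NP, no polynomial-time algorithm returns a number between $2^{-n^c}\delta_*^\gamma$ and $\delta_*$ for all rational plants, where $n$ is the plant order. Unconditionally, no fixed finite system of Riccati equations and matrix inequalities certifies a constant multiple of $\delta_*^\gamma$ for all fifth-order single-input plants. In both results, the level that these methods miss is tolerated by an event-triggered loop with a linear gain, a zero-order hold and a relative threshold. On suitable ninth-order plants, such a loop tolerates arbitrarily many times more uncertainty than every periodically sampled linear time-invariant controller. The plants used have large entries and modes on or near the unit circle.

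**Index Terms**—Discrete-time robust control, mismatched uncertainty, event-triggered control, optimal control, computational complexity.

## I. Introduction

A networked controller has to work with an inexact model and with few transmissions. Event-triggered control reduces transmissions by updating the input only when a state-dependent condition holds [2], [3]. Model error is commonly handled by solving an optimal control problem for a nominal plant [4]. Tripathy, Kar and Paul [1] combine these ideas for discrete-time systems with norm-bounded, time-varying uncertainty. They identify mismatched uncertainty as the difficult case and treat it through a virtual input, a Riccati equation and additional matrix inequalities. Their conditions, like most in this area, are only sufficient. A designer would like to know how much uncertainty can really be tolerated, and whether better conditions could come close to that amount.

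A single norm-bounded block is usually regarded as the tractable case of robust control. Quadratic stabilizability reduces to an $H_\infty$ problem [5], and nonlinear feedback brings no advantage when the bound is an integral constraint [6]. Standard hardness results rely on structured uncertainty [7], [8] or on a restricted controller [9]. Nonlinear feedback can outperform linear feedback under time-varying parameters [10], but this leaves open whether some other finite test comes near the true limit.

This paper shows that no algebraic test does so, and that no polynomial-time algorithm does so unless P = NP. The cause is an effect of limited information. An event-triggered controller can act only at those instants when the uncertainty excited by its action does little harm. Whether such instants keep occurring is an arithmetic and combinatorial property of the plant.

### Highlights of contributions

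(i) For one unstructured real block and unrestricted causal state feedback, the tolerable level is NP-hard to approximate within any factor $2^{n^c}$. This remains true if a loss in the exponent up to any $\gamma<5/4$ is also allowed (Theorem 2).

(ii) Every algebraic sufficient condition is arbitrarily conservative on fifth-order single-input plants, however its parameters are tuned (Theorem 3).

(iii) On suitable ninth-order plants, event-triggering gives an arbitrarily large gain in robustness over periodically sampled linear time-invariant (LTI) controllers of every order and period (Theorem 4).

### Notation & Definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The space $\mathbb C^r$ is identified with $\mathbb R^{2r}$. A *controller* is any deterministic rule that computes $u(k)$ from $x(0),\dots,x(k)$.

**Definition 1.** A controller *tolerates* $\delta$ if there are $C$ and $\lambda\in(0,1)$ such that $\|x(k)\|\le C\lambda^k\|x(0)\|$ for all initial states and all real sequences with $\|\Delta(k)\|\le\delta$. The *margin* $\delta_*$ is the supremum of the levels that some controller tolerates. It is zero if there are none.

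**Definition 2.** For fixed dimensions, an *algebraic test* is a semialgebraic function $\hat\delta(A,B)$ with $0\le\hat\delta\le\delta_*$.

Suppose a valid sufficient condition asks for finitely many real unknowns that, together with $(A,B,\delta)$, satisfy finitely many polynomial equations and inequalities. By the Tarski–Seidenberg theorem [11], the supremum of the levels it certifies is an algebraic test. This covers Riccati equations, linear and bilinear matrix inequalities, and sum-of-squares programs of fixed degree. It also covers optimization over all their design parameters.

## II. Robust Control Design

*System description:* Consider
$$x(k+1)=(A+D\Delta(k)E)x(k)+Bu(k),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\|\Delta(k)\|\le\delta$. The uncertainty is *matched* if $D=BD_0$ for some matrix $D_0$. It is *unstructured* if $D=E=I$. The latter is the mismatched model of [1], with a multiple of the identity as the bound.

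*Optimal control approach:* Let $(A,B)$ be stabilizable. For $t>0$, let $P_t$ and $K_t$ be the Riccati solution and the optimal gain of the nominal plant for the cost
$$\sum_{k\ge0}\big(\|Ex\|^2+t\|x\|^2+t\|u\|^2\big).$$
As $t\downarrow0$, the matrix $P_t$ decreases to a limit $P\ge0$. The following elementary result serves as a benchmark.

**Theorem 1.** *Let $(A,B)$ be stabilizable. Then $\delta_*\le\|D^TPD\|^{-1/2}$, with equality for matched uncertainty. For unstructured uncertainty,*
$$\tfrac12\delta_*^2\le\frac1{2\|P\|}\le\delta_*\le1.\tag{2}$$

*Proof:* See Appendix A. ∎

From here on $D=E=I$. The event-triggered laws considered have the form
$$u(k)=Kx(k_i),\qquad k_i\le k<k_{i+1},\qquad k_0=0.\tag{3}$$
Put $e(k)=x(k_i)-x(k)$. The next event $k_{i+1}$ is the first multiple $k>k_i$ of a monitoring period $N$ at which
$$\|Ke(k)\|^2\ge x(k)^TWx(k),\qquad W>0.\tag{4}$$
This is the relative threshold rule of [1]–[3] with weighted norms.

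**Problem Statement:** Decide whether an efficient algorithm or an algebraic test can improve (2) to an estimate proportional to $\delta_*$.

*Proposed solution:* We construct a family of plants and prove two lemmas about it. One gives an uncertainty sequence that defeats every controller. The other gives an event-triggered law that tolerates a much higher level. We then show that it is hard to tell which lemma applies.

## III. Main Theoretical Results

An instance of Exact Cover consists of nonempty subsets $Z_1,\dots,Z_\ell$ of a finite set. The question is whether some of them form a partition of that set. This problem is NP-complete [12].

**Theorem 2.** *There is a polynomial-time algorithm that takes an Exact Cover instance and an integer $\Gamma\ge1$ in binary, and returns rational $A,B,K,W$ and $\varepsilon\in(0,1)$. The numbers $n$, $m$ and $1/\varepsilon$ are independent of $\Gamma$ and polynomially bounded in the size of the instance. Moreover:*

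*(i) if an exact cover exists, then $\delta_*\le2\sqrt m\,\varepsilon^6\Gamma^{-5}$;*

*(ii) otherwise, the law (3), (4) with $N=1$ tolerates $\varepsilon^6\Gamma^{-4}$.*

*Consequently, for fixed $1\le\gamma<5/4$ and $c\ge1$, it is NP-hard to compute from $(A,B)$ a number $\hat\delta$ satisfying*
$$2^{-n^c}\delta_*^{\gamma}\le\hat\delta\le\delta_*.\tag{5}$$

**Theorem 3.** *Let $\hat\delta$ be any algebraic test for $n=5$, $m=1$. There are a constant $C$ and plants indexed by $\Gamma=1,2,\dots$ on which a law (3), (4) tolerates $\Gamma^{-4}/C$, whereas $\hat\delta\le C\Gamma^{-5}$. Along these plants, $\hat\delta/\delta_*^\gamma\to0$ for every $1\le\gamma<5/4$.*

Both proofs use the following plants. Take an orthogonal matrix $U\in\mathbb R^{r\times r}$, a matrix $S$ commuting with $U$, a matrix $G\in\mathbb R^{r\times m}$ and a vector $d\in\mathbb R^r$. We have $S=0$ except in Section IV. For $\Gamma\ge1$ and $0<\varepsilon<1$, set
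$$\kappa=\frac{\varepsilon}{\Gamma^2},\quad \varrho=\frac{\varepsilon^2}{\Gamma^3},\quad M_1=\frac{\Gamma^4}{\varepsilon^3},\quad M_2=\frac{\Gamma}{\varepsilon^3},\quad \delta_0=\frac1{M_1M_2}=\frac{\varepsilon^6}{\Gamma^5},$$
and $T=U(I+\varrho S)$. The state is $x=(\xi,q,s,y)\in\mathbb R^r\times\mathbb R^m\times\mathbb R^m\times\mathbb R$. With the abbreviation $v=u-q/\Gamma$, the nominal dynamics are
$$\xi^+=T(\xi+Gv)+M_2T^3d\,y,\qquad q^+=\Gamma u,\qquad s^+=M_1v,\qquad y^+=0.\tag{6}$$
Thus $v$ is nominally the latest change of the input. Each change produces a large transient in $s$, which the uncertainty can pass through $y$ to $\xi$.

Write $\zeta=(\xi,q)$, $\sigma=\Gamma s/M_1$, $\omega=M_2y$ and $\chi=(\zeta,\sigma,\omega)$. Let $\hat U=\mathrm{diag}(U,I)$, $\hat T=\mathrm{diag}(T,I)$, $\hat S=\mathrm{diag}(S,0)$, and
$$\hat G=\begin{bmatrix}G\\ \Gamma I\end{bmatrix},\quad \hat d=\begin{bmatrix}d\\0\end{bmatrix},\quad \beta(\zeta)=\|\hat G^T\zeta\|,\quad \alpha(\zeta)=\Gamma|\hat d^T\zeta|.$$
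Here $\beta$ measures the effect of an input change on $\|\zeta\|^2$, and $\alpha$ measures the effect of the disturbance it causes.

Denote the blocks of $w=\Delta x$ by subscripts. Then
$$\zeta^+=\hat T(\zeta+\hat Gv)+\hat T^3\hat d\,\omega+w_\zeta.\tag{7}$$
Hence $\bar\zeta(k)=\zeta(k)+\hat T^2\hat d\,\omega(k)+\hat T\hat d\,\omega(k+1)$ satisfies
$$\bar\zeta(k+1)=\hat T\big(\bar\zeta(k)+\hat Gv(k)+\hat d\,\omega(k+2)\big)+w_\zeta(k).\tag{8}$$

**Lemma 1.** *Let $S=0$. If some $p\ne0$ satisfies $\|G^TU^kp\|\le R\,|d^TU^kp|$ for all $k\ge0$, then $\delta_*\le R\delta_0$.*

*Proof:* Choose $\theta(k)\in\mathbb R^m$ with $\|\theta(k)\|\le R$ and $G^TU^kp+\theta(k)\,d^TU^kp=0$. Put $\Delta(0)=0$. Let $\Delta(k+1)x$ have the single nonzero block $w_y=\delta_0\theta(k)^Ts$. Then $\|\Delta(k)\|\le R\delta_0$ and $\omega(k+2)=\theta(k)^Tv(k)$.

Start from $x(0)=(p,0,0,0)$. By (8), the inner product of $\bar\zeta(k)$ with $(U^kp,0)$ equals $\|p\|^2$ for all $k$, whatever the input. So $x(k)$ does not tend to zero. ∎

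**Lemma 2.** *There is an absolute integer constant $c_0$ with the following property. Let $\Gamma\ge1$ and $\Lambda\ge2$ be integers with $N,\|d\|,\|S\|\le\Lambda$ and $\|G\|\le\Lambda\Gamma$. Suppose every unit vector $\zeta$ satisfies at least one of the following:*

*(a) $\beta(\hat U^j\zeta)-3\alpha(\hat U^j\zeta)\ge2/\Lambda$ for some multiple $j$ of $N$ in $[0,\Lambda\Gamma]$;*

*(b) $\zeta^T\hat S\zeta\le-1/\Lambda$.*

*If $\varepsilon\le\Lambda^{-c_0}$, then the law (3), (4) with*
$$Kx=q/\Gamma-\kappa\hat G^T\zeta,\qquad x^TWx=\kappa^2\big(9\alpha(\zeta)^2+\|\chi\|^2/\Lambda^2\big)\tag{9}$$
*tolerates $\Gamma\delta_0$.*

*Proof:* See Appendix B. ∎

**Proof of Theorem 2.**

*Step 1: Construction.* Put $f_j=j+(2\ell+1)j^2$ for $0\le j\le\ell$. Let $\mathcal F=\{f_0,\dots,f_\ell\}$, $F=f_\ell$ and $J=26F^2$. A nonzero difference $f_j-f_l$ determines the pair $(j,l)$. Indeed, its residue modulo $2\ell+1$ gives $j-l$, and its value then gives $j+l$.

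The input channels $\nu$ are of two kinds. Each channel has coefficients $g_{\nu j}$, which are zero unless stated, and a set $\mathcal F_\nu$ of integers.

- Each element $\nu$ of the ground set gives a channel. It has $g_{\nu0}=-i$, and $g_{\nu j}=i$ whenever $\nu\in Z_j$. Its set is $\mathcal F_\nu=\{-F,\dots,2F\}\setminus\mathcal F$.
- Each pair $\nu=(j,l)$ with $1\le j<l$ and $Z_j\cap Z_l\ne\emptyset$ gives a channel. It has $g_{\nu l}=1$ and $\mathcal F_\nu=\mathcal F\setminus\{f_j,f_l\}$.

The vector $\xi$ has a complex coordinate $\xi_j$ of frequency $f_j$ for each $0\le j\le\ell$. It also has a complex coordinate $\xi_{\nu f}$ of frequency $f$ for each $\nu$ and each $f\in\mathcal F_\nu$. Associate with $\xi$ the trigonometric polynomials
$$a(\varphi)=\sum_j\xi_je^{if_j\varphi},\qquad b_\nu(\varphi)=\sum_jg_{\nu j}\xi_je^{if_j\varphi}+\Gamma\sum_{f\in\mathcal F_\nu}\xi_{\nu f}e^{if\varphi}.$$
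Define $d$ and $G$ by $d^T\xi=\mathrm{Re}\,a(0)$ and $(G^T\xi)_\nu=\mathrm{Re}\,b_\nu(0)$. Let $U_\varphi$ multiply each coordinate of frequency $f$ by $e^{i(J+f)\varphi}$. Then
$$d^TU_\varphi\xi=\mathrm{Re}\big(e^{iJ\varphi}a(\varphi)\big),\qquad (G^TU_\varphi\xi)_\nu=\mathrm{Re}\big(e^{iJ\varphi}b_\nu(\varphi)\big).\tag{10}$$

The order $n=r+2m+1$ is polynomially bounded, and $\|d\|\le n$, $\|\hat G\|\le n\Gamma$. Set
$$\Lambda_1=20480\,Jn\ell^3,\qquad \Lambda=7\Lambda_1,\qquad \varepsilon=\Lambda^{-c_0},\qquad \varphi_0=2\arctan\frac1{\Lambda_1\Gamma}.$$
Use the plant (6) and the law (9) with $U=U_{\varphi_0}$ and $S=0$. Since $e^{i\varphi_0}=(\Lambda_1\Gamma+i)/(\Lambda_1\Gamma-i)$ and the exponents $J+f$ are polynomially bounded, all data are rational and computable in polynomial time.

*Step 2: An exact cover exists.* Put $\xi_0=1$. For $j\ge1$, put $\xi_j=1$ if $Z_j$ belongs to the cover and $\xi_j=0$ otherwise. We choose the remaining coordinates so that $b_\nu=\theta_\nu a$ for real functions $\theta_\nu$ with $|\theta_\nu|\le2$.

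For a pair channel $(j,l)$, take $\theta_\nu=0$ if $\xi_l=0$. Otherwise $\xi_j=0$, and we take $\theta_\nu=1$.

For an element $\nu$ covered by $Z_j$, take $\theta_\nu=ie^{if_j\varphi}-ie^{-if_j\varphi}$. By uniqueness of differences, the only nonzero coefficients of $\theta_\nu a$ on $\mathcal F$ are $-i$ at $f_0$ and $i$ at $f_j$. These agree with the prescribed coefficients $g_{\nu l}\xi_l$. All its other frequencies lie in $\mathcal F_\nu$.

By (10), Lemma 1 applies with $p=\xi$ and $R=2\sqrt m$. This proves (i).

*Step 3: No exact cover exists.* For arbitrary $\xi$, let
$$\rho=\max_{0\le j\le\ell}|\xi_j|,\qquad H=\max_{\nu,\varphi}\big|\mathrm{Im}\big(b_\nu(\varphi)\overline{a(\varphi)}\big)\big|.$$
We claim that
$$H\ge\rho^2/(8\ell).\tag{11}$$
Every Fourier coefficient of $\mathrm{Im}(b_\nu\bar a)$ has modulus at most $H$. Take the constant coefficient for an element channel, and the coefficient at $f_l-f_j$ for a pair channel. This gives
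$$\Big|\sum_{j:\,\nu\in Z_j}|\xi_j|^2-|\xi_0|^2\Big|\le H,\qquad |\xi_j\xi_l|\le2H\quad\text{if } j\ne l,\ Z_j\cap Z_l\neq\emptyset.\tag{12}$$

Suppose (11) fails. Since the sets are nonempty, (12) gives $|\xi_0|^2\ge\rho^2-H$. Hence every sum in (12) is at least $\rho^2-2H>\rho^2/2$. The sets $Z_j$ with $|\xi_j|^2>\rho^2/(2\ell)$ therefore cover the ground set. They are disjoint by the second inequality in (12). This contradiction proves (11).

*Step 4: A favourable phase.* Continue to assume that no exact cover exists. Let $\zeta=(\xi,q)$ be a unit vector, and write $\alpha_\varphi,\beta_\varphi$ for the values of $\alpha,\beta$ at $(U_\varphi\xi,q)$. We show that
$$\max_\varphi\,(\beta_\varphi-3\alpha_\varphi)\ge\frac1{640\ell^3}.\tag{13}$$

First let $\rho\le1/(20\ell)$. The frequencies $J+f$ in each channel are distinct and positive. So the mean of $\beta_\varphi^2$ is at least
$$\tfrac12\Gamma^2\Big(1-\sum_j|\xi_j|^2\Big)\ge0.49\,\Gamma^2.$$
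Also $3\alpha_\varphi\le3\Gamma(\ell+1)\rho\le0.3\,\Gamma$. Thus (13) holds.

Now let $\rho>1/(20\ell)$, and choose a channel $\nu$ attaining $H$. The polynomial $\mathrm{Im}(b_\nu\bar a)$ has degree at most $2F$, so Bernstein's inequality bounds its derivative by $2FH$. It therefore has constant sign and modulus at least $H/2$ on an interval of length $1/(2F)$. In particular, $a$ does not vanish there.

The function $a$ is a polynomial of degree at most $F$ in $e^{i\varphi}$. The argument of each linear factor changes by at most $2\pi$ over the interval. Hence the argument of $e^{iJ\varphi}a$ increases by at least $13F-2\pi F\ge2\pi$. The interval thus contains a point where $e^{iJ\varphi}a=i|a|$ and a point where $e^{iJ\varphi}a=-i|a|$.

At these two points, $\alpha_\varphi=0$ and
$$\mathrm{Re}(e^{iJ\varphi}b_\nu)=\mp\,\mathrm{Im}(b_\nu\bar a)/|a|.$$
The two values have opposite signs, so adding $\Gamma q_\nu$ cannot reduce the modulus of both. At one of the points, (11) gives
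$$\beta_\varphi\ge\frac{H}{2(\ell+1)\rho}\ge\frac{\rho}{32\ell^2}\ge\frac1{640\ell^3}.$$
This proves (13).

*Step 5: Conclusion.* The function $\beta_\varphi-3\alpha_\varphi$ has Lipschitz constant at most $8Jn\Gamma$, and $1/(\Lambda_1\Gamma)\le\varphi_0\le2/(\Lambda_1\Gamma)$. Some point $j\varphi_0$ with $0\le j\le\Lambda\Gamma$ lies within $\varphi_0$ of a maximizer in (13). At that point the function is at least $1/(1280\ell^3)\ge2/\Lambda$. Condition (a) of Lemma 2 holds, and (ii) follows.

Finally, choose $\Gamma$ with polynomially many digits such that
$$\Gamma^{5-4\gamma}>2m\,2^{n^c}\varepsilon^{-8}.$$
A number satisfying (5) is at most $2m\Gamma^{-5}$ in case (i), and exceeds $2m\Gamma^{-5}$ in case (ii). It therefore decides Exact Cover. ∎

**Proof of Theorem 3.** In (6), let $U$ be the planar rotation through $\psi$, and take $G=(1,0)^T$, $d=(0,1)^T$ and $S=0$. Then $n=5$ and $m=1$. The entries of $(A,B)$ are rational functions of $(\cos\psi,\sin\psi,\Gamma,\varepsilon)$. By the Tarski–Seidenberg theorem, the set
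$$\mathcal Z=\{e^{i\psi}:\ \exists R\ \ \forall\,\Gamma\ge1\ \ \forall\,\varepsilon\in(0,1),\ \ \hat\delta(A,B)\le R\,\varepsilon^6\Gamma^{-5}\}$$
is semialgebraic. It is thus a finite union of points and arcs.

If $\psi/2\pi$ is rational, then $U$ has finite order. We can choose $p$ with $d^TU^kp\ne0$ for all $k$. Lemma 1 then applies with some $R$ that depends only on $\psi$. Since $\hat\delta\le\delta_*$, we get $e^{i\psi}\in\mathcal Z$. So $\mathcal Z$ is dense, and it omits only finitely many points of the circle.

Choose $e^{i\psi}\in\mathcal Z$ such that $\psi/2\pi$ is a quadratic irrational. If $Q$ is the denominator of a continued-fraction convergent, the first $Q$ multiples of $\psi$ come within $4\pi/Q$ of every angle. Successive denominators have bounded ratios. Hence there is an integer $\Lambda\ge3$ such that, for every $\Gamma\ge1$, the angles $j\psi$ with $0\le j\le\Lambda\Gamma$ come within $1/(10\Gamma)$ of every angle.

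Given a unit vector $(\xi,q)$, choose such a $j$ that turns $\xi$ to within $1/(10\Gamma)$ of angle $0$ if $q\ge0$, and of angle $\pi$ otherwise. At $\hat U^j\zeta$ we then have
$$\beta-3\alpha\ge0.99\|\xi\|+\Gamma|q|-0.3\|\xi\|\ge2/\Lambda.$$
Fix $\varepsilon=\Lambda^{-c_0}$ and $N=1$. By Lemma 2, the law (9) tolerates $\varepsilon^6\Gamma^{-4}$ for every integer $\Gamma\ge1$. Membership in $\mathcal Z$ gives $\hat\delta\le R\varepsilon^6\Gamma^{-5}$. ∎

**Corollary 1.** *It is NP-hard to approximate within a factor $2^{n^c}$ the supremum of the levels tolerated by a given loop (3), (4). Moreover, unless NP = coNP, no sound system of polynomial-size certificates, checkable in polynomial time, proves a lower bound $\hat\delta$ satisfying (5) for every rational plant.*

*Proof:* The loop built in Theorem 2 obeys the upper bound in case (i) and the lower bound in case (ii). This gives the first claim. For the second, a certificate that $\delta_*>2m\Gamma^{-5}$ would certify that no exact cover exists. ∎

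**Remark 1.** The entries of (6) grow with $\Gamma$. In the coordinates $(\zeta/\Gamma,\,s/M_1,\,\omega)$, the nominal matrices are bounded independently of $\Gamma$, and the scaling moves into diagonal weights $D$ and $E$. No claim is made for plants that have both $D=E=I$ and a fixed bound on $\|A\|$.

**Remark 2.** By (2), the nominal optimal control problem is an algebraic test with exponent $\gamma=2$. Theorems 2 and 3 exclude exponents below $5/4$. The range in between is not addressed here.

### Comparison with existing results

The closest hardness result is [8], where it is NP-hard even to decide whether a stabilizability radius is finite. There the perturbation is constant and has a prescribed affine structure, which carries the combinatorial problem. In [7] the vertices of a polytope play that role. In Theorem 2 the uncertainty set is a ball, and the problem is encoded entirely in $(A,B)$.

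Kozyakin [13] showed that absolute stability of switched systems has no exact semialgebraic criterion. The use of the arithmetic of a rotation angle in Theorem 3 is in the spirit of his argument. Theorem 3 also excludes approximate criteria for the margin. It is consistent with converse results such as [14], where the size of the test depends on the particular system.

The plants (6) build on the observation of Blanchini and Megretski [10] that nonlinear feedback can exploit the directions in which a time-varying parameter acts. The term $-\kappa\hat G^T\zeta$ in (9) is the damping feedback of Jurdjevic and Quinn [15].

## IV. Example and Comparative Studies

In [1], the triggering error is a perturbation that uses up part of the stability margin. Antunes and Hespanha [16] show, under regularity assumptions, that triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. The following example shows that the uncertainty margin behaves differently.

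**Theorem 4.** *For all integers $\Gamma,N\ge1$ there are a plant with $n=9$, $m=2$ and a number $\delta_0>0$ such that:*

*(i) a law (3), (4), transmitting at most once in $N$ steps, tolerates $\Gamma\delta_0$;*

*(ii) for every finite-dimensional LTI controller that samples the full state with any constant period $h\ge1$ and holds its output, some constant $\Delta$ with $\|\Delta\|\le19\delta_0$ makes the loop fail to be internally exponentially stable.*

The proof of (ii) follows the interpolation approach to gain margins [17]. Other sets of constant plants that defeat linear dynamic feedback appear in [18].

*Proof:* In (6), take $\xi\in\mathbb C^2$ and $U=e^{i\psi}I$ with $\psi/\pi$ irrational. Let
$$Gv=\begin{bmatrix}v_1+iv_2\\0\end{bmatrix},\qquad d=\begin{bmatrix}3\\1\end{bmatrix},\qquad S=\begin{bmatrix}4&-6\\1&-1\end{bmatrix}.$$

(i) Let $\zeta$ be a unit vector. If $\xi_1=0$ and $q=0$, then $\zeta^T\hat S\zeta=-1$. Otherwise, choose $\varphi$ such that $\alpha$ vanishes at $(\pm e^{i\varphi}\xi,q)$. For at least one sign, $\beta$ is positive there. The multiples of $N\psi$ are dense in the circle, so $\beta-3\alpha>0$ at $\hat U^j\zeta$ for some multiple $j\ge0$ of $N$. By continuity and compactness of the unit sphere, Lemma 2 applies with some $\Lambda$. Take $\varepsilon=\Lambda^{-c_0}$.

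(ii) Suppose a periodic controller gives internal exponential stability for all constant $\Delta$ with $\|\Delta\|\le R\delta_0$, where $R>0$. We show that $R\le18$.

Drive the nominal loop through $w_y$, so that $\omega(jh+2)=t(j)$ and $\omega$ vanishes at other times. Because of the hold, $v$ vanishes except at multiples of $h$. The map from $t(j)$ to $v(jh)$ is LTI, stable and strictly causal. Its transfer function $\Phi=(\Phi_1,\Phi_2)$ in the delay variable $z$ is analytic for $|z|<1$, with $\Phi(0)=0$.

The constant perturbation $w_y=\delta_0\theta^Ts$ closes this loop with $t(j)=\theta^Tv(jh)$. If $\theta^T\Phi(z)=1$, the steady-state response to $t(j)=z^{-j}$ yields a growing solution. Therefore
$$\theta^T\Phi(z)\ne1\qquad\text{for }|z|<1,\ \theta\in\mathbb R^2,\ \|\theta\|\le R.\tag{14}$$

The rows $(1,-3)$ and $(1,-2)$ are left eigenvectors of $T$, with eigenvalues $\lambda_l=e^{i\psi}(1+l\varrho)$ for $l=1,2$. Apply them to the $\xi$ block of (8) along the impulse response, multiply by $\lambda_l^{-k-1}$, and sum over $k$. With $z_l=\lambda_l^{-h}$, this gives
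$$(\Phi_1+i\Phi_2)(z_1)=0,\qquad(\Phi_1+i\Phi_2)(z_2)=-1.\tag{15}$$
The distance $|z_1-z_2|/|1-\bar z_1z_2|$ equals $1/(3+2\varrho)$ when $h=1$. By the Schwarz–Pick lemma applied to the $h$th power map, it is below $1/3$ for every $h$.

The first equation in (15) gives $\theta^T\Phi(z_1)=(\theta_1+i\theta_2)\Phi_1(z_1)$. So (14) forces $R|\Phi_l(z_1)|<1$ for $l=1,2$. By (14), each $R\Phi_l$ also omits the ray $[1,\infty)$. Hence $g=\sqrt{1-R\Phi_l}$ is analytic with positive real part, and $|g(z_1)|\le\sqrt2$.

The Schwarz–Pick lemma now gives
$$|g(z_2)-g(z_1)|\le\tfrac13\,|g(z_2)+\overline{g(z_1)}|.$$
Thus $|g(z_2)|\le2\sqrt2$, and $R|\Phi_l(z_2)|\le9$ for both $l$. The second equation in (15) yields $R\le18$. ∎

Part (ii) includes $h=1$, where the controller receives every sample. It does not cover time-varying linear controllers.

## V. Conclusion

For matched time-varying uncertainty in the state matrix, a nominal optimal control problem determines the margin exactly. For unstructured real uncertainty, every algebraic test loses an unbounded factor on fifth-order plants, and approximation within exponential factors is NP-hard. Some conservatism in designs such as [1] is therefore inherent in the problem. On the plants that prove these statements, an event-triggered law achieves the robustness that the tests miss. Two directions for further work are the complexity of the single-input problem and the case of unstructured uncertainty with bounded $\|A\|$.

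## Appendix A: Proof of Theorem 1

Let $V(x)=x^TPx$. Letting $t\downarrow0$ in the Bellman inequality for $P_t$ gives
$$V(Ax+Bu)\ge V(x)-\|Ex\|^2\quad\text{for all }x,u.$$
Suppose $\delta^2\|D^TPD\|\ge1$, and let $p$ be a unit eigenvector for the largest eigenvalue of $D^TPD$. Given a controller, choose $\Delta(k)$ recursively so that $\Delta(k)Ex=\pm\delta\|Ex\|p$. Take the sign that makes the cross term in $V(x^+)$ nonnegative. Then $V(x^+)\ge V(x)$, so no state with $V(x)>0$ converges to zero. This proves the upper bound.

Let $D=BD_0$, $u=K_tx$ and $V_t(x)=x^TP_tx$. The uncertainty adds $D_0\Delta Ex$ to the optimal input. Completing the square gives
$$V_t(x^+)-V_t(x)\le-t\|x\|^2-\big(1-\delta^2\|tD_0^TD_0+D^TP_tD\|\big)\|Ex\|^2.$$
If $\delta^2\|D^TPD\|<1$, the bracket is positive for small $t$. This proves equality in the matched case.

Let $D=E=I$ and $u=K_tx$. From $V_t((A+BK_t)x)\le V_t(x)-\|x\|^2$ we obtain
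$$\sqrt{V_t(x^+)}\le\sqrt{V_t(x)}-\frac{\|x\|}{2\|P_t\|^{1/2}}+\delta\|P_t\|^{1/2}\|x\|.$$
So every $\delta<1/(2\|P\|)$ is tolerated for small $t$. The upper bound and $P\ge I$ complete (2). ∎

## Appendix B: Proof of Lemma 2

Below, $O(t)$ denotes a quantity of norm at most $\Lambda^ct$ for an absolute constant $c$. The constants $C$ and $C_0$ are fixed integer powers of $\Lambda$. None of these depends on $\Gamma$ or $\varepsilon$. We impose finitely many conditions of the form $\varepsilon\le\Lambda^{-c}$, and $c_0$ is an integer bounding their exponents.

Fix a closed-loop trajectory with $\|\Delta(k)\|\le\Gamma\delta_0$, and consider times $k\ge1$. Put $\varepsilon_3=\varepsilon^3\Gamma^{-3}$ and
$$\eta(k)=u(k-1)-q(k)/\Gamma,\qquad \tau=\Gamma M_2\|\eta\|,$$
$$Y^2=\|\sigma\|^2+\omega^2+\tau^2,\qquad X^2=\|\zeta\|^2+Y^2.$$

*Step 1: Basic estimates.* Before any update at time $k$, we have $Ke=\eta+\kappa\hat G^T\zeta$. Hence
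$$\big|\,\|Ke\|/\kappa-\beta\,\big|\le\varepsilon^2\tau.\tag{16}$$
At an event, $v=-\kappa\hat G^T\zeta$. At other times, $v=\eta$ and $\Gamma\|v\|=\varepsilon^3\tau/\Gamma$. In both cases $\Gamma\|v\|=O(\varepsilon X)$.

Since $\|x\|\le2X+M_1\|\sigma\|/\Gamma$, we have $M_2\|w\|\le\|\sigma\|+2\varepsilon_3X$. Also $\omega^+=M_2w_y$ and $\eta^+=-w_q/\Gamma$. Therefore
$$\sqrt{(\omega^+)^2+(\tau^+)^2}\le\|\sigma\|+2\varepsilon_3X,\qquad \sigma^+=\Gamma v+O(\varepsilon_3X),\tag{17}$$
and $w_\zeta=O(\varepsilon^3Y/\Gamma+\varepsilon_3X)$. With (7), these give $X^+=O(X)$ and
$$|\omega(k+2)|\le\Gamma\|v\|+O(\varepsilon_3X),\qquad\bar\zeta-\zeta=O(Y+\varepsilon_3X).$$

*Step 2: The change over one step.* Along the trajectory, define
$$V=\|\bar\zeta\|^2+2\|\sigma\|^2+\omega^2+\tau^2.$$
For small $\varepsilon$ we have $V/C_0\le X^2\le C_0V$.

The increment $b=\hat Gv+\hat d\,\omega(k+2)$ in (8) is $O(\Gamma\|v\|+\varepsilon_3X)$. It satisfies
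$$\zeta^Tb\le\zeta^T\hat Gv+\alpha\|v\|+O(\varepsilon_3X^2).$$
For $p=\bar\zeta+b=\zeta+O(Y+\varepsilon X)$, we have $\|\hat Tp\|^2=\|p\|^2+2\varrho\,p^T\hat Sp+O(\varepsilon_3X^2)$. Squaring (8) and adding the bounds from (17) gives
$$\begin{aligned}V^+-V\le{}&2\zeta^T\hat Gv+2\alpha\|v\|+2\varrho\,\zeta^T\hat S\zeta-Y^2\\&+O\big(\Gamma\|v\|Y+\Gamma^2\|v\|^2+\varepsilon^2XY/\Gamma+\varepsilon_3X^2\big).\end{aligned}\tag{18}$$

At an event, (4), (9) and (16) give
$$3\alpha\le\beta+\varepsilon^2\tau,\qquad \|\chi\|\le\Lambda(\beta+\varepsilon^2\tau).$$
So $X=O(\beta+Y)$, and the first two terms of (18) sum to at most $-\kappa\beta^2+\varepsilon^4Y^2$. Moreover, $\Gamma^2\|v\|^2=\varepsilon\kappa\beta^2$. Young's inequality yields, for small $\varepsilon$,
$$V^+-V\le-\tfrac12(\kappa\beta^2+Y^2)+O(\varepsilon\kappa X^2)\le-\frac{\varepsilon}{C\Gamma^2}V.\tag{19}$$

At any other time, $\Gamma\|v\|\le\varepsilon^3Y/\Gamma$, and (18) gives
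$$\begin{aligned}V^+-V&\le2\varrho\,\zeta^T\hat S\zeta-Y^2+O(\varepsilon^2XY/\Gamma+\varepsilon_3X^2)\\&\le2\varrho\,\zeta^T\hat S\zeta+O(\varepsilon^3\Gamma^{-2}X^2).\end{aligned}\tag{20}$$

*Step 3: The change over a window.* Put $L=100C_0\Lambda^3\Gamma$. We prove that
$$V(k+L)\le(1-\varepsilon^2\Gamma^{-2})V(k).\tag{21}$$

By (19) and (20), each step multiplies $V$ by at most $1+O(\varepsilon^2\Gamma^{-2})$. Over at most $L$ steps, the factor is at most $3/2$. So (21) holds if $V$ falls to $V(k)/2$ anywhere in the window. Writing $\bar X^2=V(k)$, we may assume that $\bar X^2/2<V\le2\bar X^2$ throughout $[k,k+L]$.

Call a time $j\ge k+6$ *quiet* if there is no event at $j-6,\dots,j-1$. By (17), two consecutive steps without an event give
$$Y(j+2)=O\big(\varepsilon^3Y(j)/\Gamma+\varepsilon_3\bar X\big).$$
Applying this three times shows that $Y=O(\varepsilon_3\bar X)$ at quiet times. At such times, the error term in the first line of (20) is $O(\varepsilon_3\bar X^2)$.

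Let $n_e$ be the number of events in $[k,k+L)$. At most $6(1+n_e)$ times in this window are not quiet. Summing (19) and (20) gives
$$V(k+L)-V(k)\le-\frac{n_e\varepsilon\bar X^2}{2C\Gamma^2}+2\varrho\sum\zeta^T\hat S\zeta+O\big((1+n_e)\varepsilon^3\Gamma^{-2}\bar X^2\big),\tag{22}$$
where the sum runs over the times without an event. The middle term is $O(\varepsilon^2\Gamma^{-2}\bar X^2)$. If $n_e\ge1$, the first term dominates and (21) follows.

Suppose $n_e=0$. Let $j_0$ be the first multiple of $N$ with $j_0\ge k+6$, so that $j_0-k\le4\Lambda$. Every time $j\in[j_0,k+L)$ is quiet. At these times $\|\zeta(j)\|\ge\bar X/2$, and (7) gives
$$\zeta(j)=\hat U^{j-j_0}\zeta(j_0)+O(\varepsilon^2\Gamma^{-2}\bar X).$$

The functions $\alpha$ and $\beta$ are $O(\Gamma)$-Lipschitz. If $\zeta(j_0)/\|\zeta(j_0)\|$ satisfied (a), then at some multiple of $N$ in the window we would have
$$\beta-3\alpha\ge2\|\zeta\|/\Lambda-O(\varepsilon^2\bar X)\ge\|\chi\|/\Lambda+\varepsilon^2\tau.$$
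By (16), this would trigger an event. Hence (b) holds instead.

Since $\hat S$ commutes with the orthogonal matrix $\hat U$, condition (b) gives $\zeta(j)^T\hat S\zeta(j)\le-\bar X^2/(5\Lambda)$ for all $j\in[j_0,k+L)$. The sum in (22) is therefore at most
$$\Big(8C_0\Lambda^2-\frac{L-4\Lambda}{5\Lambda}\Big)\bar X^2\le-\Gamma\bar X^2.$$
As $\varrho\Gamma=\varepsilon^2\Gamma^{-2}$, inequality (21) follows again.

Finally, $V(1)\le C'\|x(0)\|^2$ and $\|x(k)\|^2\le C'V(k)$, where $C'$ depends only on the plant and the law. Together with (21) and the growth bound within each window, this proves exponential stability uniformly over the uncertainty sequences. ∎
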